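# The Communication Complexity of Planted Clustering in the Hard Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In planted clustering, $r$ clusters of size $K$ are hidden in a random graph on $n$ nodes, with edge probability $p$ inside clusters and $q$ elsewhere. Chen and Xu identified a hard regime, where exhaustive search recovers the clusters but efficient algorithms are conjectured to fail. We determine how much communication recovery needs in this regime, when each node pair is stored at one of its endpoints and the nodes write on a common blackboard.

Let $\lambda=(p-q)^2/q$, and assume that $q<p\le 1/2$, $p/q$ is bounded and $p-q\to0$. If $\lambda$ is at least a large multiple of $(\log n)/K$ and polynomially below the spectral barrier $n/K^2$, the answer is $n^{2+o(1)}q/(K^2\lambda^2)$ bits. This cost is attained by publishing a random induced subgraph and searching it exhaustively. The lower bound is unconditional and allows any number of clusters, unlimited interaction and unlimited local computation. Polynomially above the barrier, $O(n\log^2 n)$ bits suffice. Both upper bounds store each pair at a random endpoint.

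## 1 Introduction

We study the following model and measure of complexity.

**Definition 1 (Planted Clustering [1]).** Choose disjoint sets $C_1,\dots,C_r\subseteq[n]$ of size $K$ uniformly at random. These are the *clusters*, and the other $n-rK$ nodes are *isolated*. Given the clusters, each pair is an edge independently, with probability $p$ if it lies within a cluster and $q$ otherwise.

**Definition 2 (Protocols).** A public *orientation* assigns each pair to one of its two endpoints. That endpoint alone is told whether the pair is an edge. The nodes write bits on a blackboard, one at a time, and may use public and private coins. The board and the public coins determine who writes next, when to stop and what to output. The *cost* is the maximum number of bits written.

Chen and Xu [1] compare exhaustive search, a convex relaxation and a counting algorithm. They conjecture that no polynomial-time algorithm substantially improves on the relaxation, because of a spectral barrier. Unconditional running-time bounds of this kind are out of reach. We ask instead how far exhaustive search can be improved when the resource is communication.

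One improvement is immediate. A random induced subgraph with about $1/\lambda$ nodes per cluster already determines the clusters approximately, up to logarithmic factors in its size. Its number of edges is about
$$T^*:=\frac{n^2q}{K^2\lambda^2},\qquad\text{where }\lambda:=\frac{(p-q)^2}{q}.$$
We prove that no further polynomial improvement is possible in the hard regime, under the assumptions below.

### 1.1 The Two Regimes

Throughout, $c_0\ge2$ is a fixed constant and
$$q<p\le\min\{c_0q,\,1/2\}.\tag{1}$$
Fix $\varepsilon>0$, suppose that $p-q\to0$, and take a uniformly random orientation.

- **The Hard Regime**: $c(\log n)/K\le\lambda\le n^{1-\varepsilon}/K^2$, with $c$ large. Exact recovery costs $n^{o(1)}T^*$ bits. With $n^{-\varepsilon}T^*$ bits, no protocol finds even a constant fraction of a typical cluster.
- **The Easy Regime**: $\lambda\ge n^{1+\varepsilon}/K^2$. A polynomial-time protocol recovers all clusters with $O(n\log^2n)$ bits.

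Table 1: The cost of exact recovery under these assumptions, up to factors $n^{o(1)}$.

| | General | $p=2q$ | $q=1/4$ |
|---|---|---|---|
| Easy | at most $n$ | at most $n$ | at most $n$ |
| Hard | $n^2q/(K^2\lambda^2)$ | $n^2/(K^2q)$ | $n^2/(K^2(p-q)^4)$ |

At $\lambda=n/K^2$ we have $T^*=qK^2$. The exponent of the cost is therefore discontinuous at the barrier whenever $qK^2$ is polynomially larger than $n$. For example, let $q=1/4$ and $K=n^{0.9}$. Recovery costs at most $n^{1+o(1)}$ bits at $\lambda=n^{-0.79}$, and $n^{1.82+o(1)}$ bits at $\lambda=n^{-0.81}$.

In the second case, the total number of edges still distinguishes the graph from $G(n,q)$, and computing it takes $O(n\log n)$ bits. This is an unconditional polynomial gap between detection and recovery. It also means that the lower bound cannot be deduced from the hardness of this detection problem.

**Scope.** The lower bound covers every orientation and every $r$, from one hidden community to a full planted partition. It does not cover planted clique or planted coloring, which violate our assumptions on $p$ and $q$. It also does not cover the model in which both endpoints see each pair.

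### 1.2 Related Work

**Evidence for hardness.** Low-degree polynomials fail below the spectral barrier for one community [2] and, in suitable ranges, for many communities [3, 4]. When $p/q$ is unbounded and $r\gg\sqrt n$, efficient algorithms can cross the barrier [4, 5].

**Communication and memory.** Chen and Grossman [6] prove a broadcast lower bound for detecting a directed planted clique of size $n^{1/4-\varepsilon}$. Rashtchian, Woodruff, Ye and Zhu [7] prove average-case communication bounds for planted clique problems with edge-disjoint inputs, mainly for $K=o(\sqrt n)$. They ask about extensions to block models. Garg, Hastings, Pabbaraju and Sharan [8] prove streaming lower bounds for detecting planted bicliques and related structures. These results do not give tight bounds for recovery in the hard regime, where detection can be cheap.

**Edge queries.** Rácz and Schiffer [9] show that subsampling followed by exhaustive search is nearly optimal for planted clique among algorithms that probe individual pairs. Huleihel, Mazumdar and Pal [10] treat detection of a dense subgraph with constant $p,q$. Our Algorithm 1 uses the same subsampling idea, and Algorithm 2 is a standard power iteration. Our contribution is the lower bound, in which each bit may depend arbitrarily on a node's entire input.

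**Techniques.** The chain rule in Lemma 2 comes from interactive data-processing inequalities [11, 12]. Our use of auxiliary distributions with amplified or reversed signal is related to the "jokers" of Chakrabarti and Regev [13]. Level-$d$ inequalities are a standard tool for communication bounds [14]. The encoding in Lemma 5 is in the spirit of arguments for spread set systems [15].

### 1.3 Preliminaries

Write $\rho=K/n$ and $\sigma=(C_1,\dots,C_r)$. Let $C(i)$ be the cluster of node $i$, or $\emptyset$ if $i$ is isolated. For $S\subseteq[r]$, let $C_S=\bigcup_{a\in S}C_a$. We write $C-j$ and $C+j$ for deleting and adding a node.

Logarithms are natural, and w.h.p. means with probability $1-o(1)$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\varepsilon$ and $c_0$.

## 2 The Hard Regime and a Communication Barrier

**Theorem 1.** Fix $\varepsilon\in(0,1)$. Assume (1), $p-q\to0$ and
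$$\frac{\log n}{K}\le\lambda\le\frac{n^{1-\varepsilon}}{K^2}.$$
Take any $r\le n/K$, any orientation, and any protocol of cost at most $n^{-\varepsilon}T^*$ that outputs at most $n$ sets of size at most $K$. Then w.h.p. every output set contains only $o(K)$ nodes of $C_1$.

The transcript may carry a great deal of information about the clusters, for instance through the degrees. The proof in Section 5 shows that this information stays spread out. Apart from $o(1/\lambda)$ *marked* members, any bounded set of members can be removed from a cluster at little cost in likelihood.

Information about a node has two sources. The bits written by other nodes are controlled by averaging, since each concerns few nodes. For the node's own bits, we show that their log-likelihood ratio is nearly convex in the signal strength. If that ratio were large, it would be far larger under an amplified signal. This is unlikely, because the amplified model is also a probability distribution.

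## 3 The Hard Regime and an Optimal Protocol

Let $A$ be the adjacency matrix. Put $Z_{ij}=2(A_{ij}-q)$ if $i$ holds the pair $\{i,j\}$, and $Z_{ij}=0$ otherwise. Given public sets $H_1,\dots,H_r$, node $i$ *classifies itself* by announcing an index $a$ with
$$\sum_{j\in H_a}Z_{ij}>(p-q)|H_a|/2.$$
It announces "isolated" if there is no such index.

**Algorithm 1** Subsampled Exhaustive Search

1. Let $v=\lceil c'(\log n)/\lambda\rceil$, with $c'$ large. Sample each node publicly with probability $1.025v/K$. Publish the edges between sampled nodes.
2. Call a set of $v$ sampled nodes *dense* if its edge density is at least $p-(p-q)/20$. Choose a maximal family of dense sets with pairwise intersections at most $v/2$.
3. The unsampled nodes classify themselves using this family. The sampled nodes then classify themselves using the resulting classes.

**Theorem 2.** Assume (1) and $K\lambda\ge c\log n$, with $c=c(c_0)$ large. Under a uniformly random orientation, Algorithm 1 w.h.p. recovers all clusters exactly within $O(T^*\log^3n+n\log n)$ bits.

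In the hard regime $T^*\gtrsim n^{1+\varepsilon}$. Theorem 1 can be applied with any smaller $\varepsilon$, so the two theorems determine the cost up to a factor $n^{o(1)}$.

## 4 The Easy Regime and a Near-Linear Protocol

**Algorithm 2** Layered Power Iteration

1. Let $J=\lceil2/\varepsilon\rceil$ and $K'=K/(J+1)$. Assign the nodes independently and uniformly to layers $V_0,\dots,V_J$. Give each $j\in V_0$ a public random vector $y_j\in\{\pm1\}^{\lceil20\log n\rceil}$.
2. For $t=1,\dots,J$, each $i\in V_t$ publishes $y_i=\sum_{j\in V_{t-1}}Z_{ij}y_j/((p-q)K')$ to accuracy $n^{-3}$.
3. Discard the nodes of $V_J$ with $\|y_i\|_\infty\le K^{-1/2}/2$. Group two remaining nodes together if $\|y_i-y_j\|_\infty\le K^{-1/2}/2$.
4. The nodes outside $V_J$ classify themselves using these groups.

**Theorem 3.** Assume (1) and $\lambda\ge n^{1+\varepsilon}/K^2$. Under a uniformly random orientation, Algorithm 2 w.h.p. recovers all clusters exactly within $O(n\log^2n)$ bits.

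If $rK=\Theta(n)$ and $K\le n/2$, this is optimal up to logarithms, since there are $e^{\Omega(n)}$ equally likely answers.

## 5 Proof of Theorem 1

### 5.1 Reductions and Parameters

If $rK\le n/2$, reveal $C_2,\dots,C_r$. Otherwise reveal the isolated nodes. Also reveal all pairs touching revealed nodes. This leaves an instance on at least $n/2$ nodes, and the hypotheses survive after halving $\varepsilon$ and allowing $2n$ output sets. It therefore suffices to treat

- **Case I**: $r=1$;
- **Case II**: $rK=n$.

Set $\eta=\varepsilon/100$, $L=n^\eta$, and define the constants
$$k=\lceil9/\eta\rceil,\quad G=\lceil200c_0/\eta\rceil,\quad\theta=1+2(k+2)/\eta,\quad D=4c_0k\theta,\quad h=1000/\varepsilon,\quad s_0=\frac1{2c_0}.$$

Let $w=\min\{1,Dq\}$, $\bar q=q/w$ and $\delta=(p-q)/w$. Generate the graph by first declaring each pair *active* with probability $w$, independently of $\sigma$. An active pair becomes an edge with probability $\bar q+\delta$ within a cluster and $\bar q$ otherwise. For large $n$,
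$$\bar q\ge\frac1D,\quad\bar q+\delta\le\min\{c_0\bar q,\tfrac12\},\quad\delta\le\frac1{4k\theta},\quad w\delta^2\le\lambda\le1,\quad\delta^2\le\frac\lambda q.$$

Let $T$ be the cost, and put
$$m=n^{-\varepsilon/4}/\lambda,\qquad B=\lceil n^{-\varepsilon/4}/(\rho\delta^2)\rceil.$$
The hypotheses give
$$\begin{gathered}\rho\le n^{-\varepsilon},\qquad n\rho^2\lambda\le n^{-\varepsilon},\qquad T\le n^2,\qquad n^{-\varepsilon/4}\le m=o(K),\\ B\ge n^{3\varepsilon/4},\qquad\rho\delta^2B\le2n^{-\varepsilon/4},\qquad\rho T\le n^{-\varepsilon/2}mB.\end{gathered}\tag{2}$$

A node is *attached* to a set $E$ if more than $h/\delta^2$ active pairs join it to $E$.

**Lemma 1.** W.h.p. every node lies in at most $2nw$ active pairs, and every set $E$ with $|E|\le m$ has at most $|E|/100$ attached nodes.

*Proof.* The first claim follows from Chernoff's bound, as $nw\gtrsim n\lambda\ge n^\varepsilon$.

For the second, let $v=\lfloor|E|/100\rfloor+1$. If $v$ nodes are attached to $E$, at least $vh/(2\delta^2)$ of the at most $v|E|$ pairs joining them to $E$ are active. For each size of $E$, a union bound gives probability at most
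$$n^{101v}\big(2e|E|w\delta^2/h\big)^{vh/(2\delta^2)}\le n^{101v-\varepsilon hv/8}=n^{-24v}.$$
Sum over the sizes. ∎

Fix active pairs satisfying Lemma 1, and fix all coins. All estimates below are uniform in these choices. The protocol is now deterministic, and we pad it to exactly $T$ bits.

### 5.2 Likelihoods

Let $N_i$ be the set of nodes $j$ such that $\{i,j\}$ is active and held by $i$. The input of $i$ is a *row* $z\in\{0,1\}^{N_i}$.

For a set $X$ and $s\in[-s_0,\theta]$, let $\mu_{X,s}$ be the product law on a row with mean $\bar q+s\delta$ on $X$ and $\bar q$ elsewhere. All these means lie in $[1/(2D),3/4]$. The density of $\mu_{X,s}$ with respect to $\mu_\emptyset$ is $\prod_{j\in X}\ell_s(z_j)$, where
$$\ell_s(z_j)=1+\frac{s\delta(z_j-\bar q)}{\bar q(1-\bar q)}\quad(j\in N_i),\qquad\ell_s(z_j):=1\quad(j\notin N_i).$$
We omit $s$ when $s=1$.

Let $\Pi_t$ be the first $t$ bits, and let $B_i(t)$ be the number of them written by $i$. Let $R_i(t)$ be the set of rows of $i$ consistent with $\Pi_t$. Define
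$$g_i(X,s)=\frac{\mu_{X,s}(R_i(t))}{\mu_\emptyset(R_i(t))},\qquad\Omega(X)=\prod_{i\in X}g_i(X),$$
with the time $t$ understood. For any disjoint clusters $\sigma$, of any sizes,
$$P_\sigma(\Pi_t)=P_\emptyset(\Pi_t)\prod_a\Omega(C_a).\tag{3}$$
Given $\sigma$ and $\Pi_t$, the rows are independent with laws $\mu_{C(i)}(\cdot\mid R_i(t))$. We use four facts.

**(F1)** Adding or deleting one element of $X$ multiplies $g_i(X)$ by a factor $1+O(\delta)$ that lies in $[1/c_0,c_0]$. This follows from the corresponding bounds on $\ell$.

**(F2)** Replace the laws of the rows by any other independent laws. The likelihood ratio of $\Pi_t$ relative to $P_\sigma$ is a nonnegative martingale of mean one. By Ville's inequality, it ever exceeds $x$ with probability at most $1/x$.

**(F3)** Let $b_i(t)=-\log\mu_{C(i)}(R_i(t))$. Then $2^{-B_i(t)}e^{b_i(t)}$ is a supermartingale starting at one, so $\sup_t(b_i-B_i)$ exceeds $x$ with probability at most $e^{-x}$. Splitting at $x=5\log n$ gives, at any stopping time and for $d\le k$,
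$$E\big[(1+b_i)^d1_{B_i\ge1}\big]\lesssim(\log n)^dE[B_i^d]+n^{-4}.$$

**(F4)** For $d\le k$ and any nonempty set $R$ of rows,
$$\sum_{W\cap X=\emptyset,\ |W|=d}E_{\mu_X}\Big[\prod_{j\in W}(\ell(z_j)-1)\,\Big|\,R\Big]^2\lesssim\delta^{2d}\big(1-\log\mu_X(R)\big)^d.$$
The left side is zero if $R$ contains all rows.

This is the level-$d$ inequality. Indeed, a degree-$d$ polynomial $f$ in independent bits with means bounded away from $0$ and $1$ satisfies $\|f\|_u\lesssim u^{d/2}\|f\|_2$ for $u\ge2$ [16, Chapter 10]. Hölder's inequality with $u=2-\log\mu_X(R)$ gives $|E[f\mid R]|\lesssim u^{d/2}\|f\|_2$. The products in (F4) are orthogonal with norm $O(\delta^d)$, so the claim follows by duality.

### 5.3 Approximate Convexity

Let $X$ be a random subset of an ordered set $N$, with indicator vector $x$. Fix $\tau>0$. Call $l\in N$ *predictable* if $P(x_l=1\mid x_{<l})>\tau$. This property depends only on $x_{<l}$.

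**Lemma 2.** Let $y$ be the expected number of predictable elements of $X$. For a nonempty $R\subseteq\{0,1\}^N$, put
$$b=-\log\mu_\emptyset(R),\qquad F(s)=E\log\frac{\mu_{X,s}(R)}{\mu_\emptyset(R)}.$$
Then, for $s\in[-s_0,\theta]$,
$$F(s)-sF'(s)\lesssim s^2\delta^2\big[y+\tau^2|N|+\tau(b-F(s))\big].$$

*Proof.* Given $x$, draw $z$ from $\mu_{X,s}(\cdot\mid R)$. Put
$$\mathcal U_l=(x_{<l},z_{>l}),\qquad\alpha_l=P(x_l=1\mid\mathcal U_l),\qquad\alpha_l^0=P(x_l=1\mid x_{<l}).$$
The expected relative entropy of the law of $z$ given $x$ from $\mu_\emptyset(\cdot\mid R)$ equals $E\sum_lx_l\log\ell_s(z_l)-F(s)$. It is at least $I(x;z)$, and the chain rule gives
$$I(x;z)\ge\sum_l\big[I(x_l;z_{>l}\mid x_{<l})+I(x_l;z_l\mid\mathcal U_l)\big].$$
Writing $\mathrm{kl}$ for binary relative entropy, we obtain
$$F(s)\le\sum_l\Big(E[x_l\log\ell_s(z_l)]-I(x_l;z_l\mid\mathcal U_l)-E\,\mathrm{kl}(\alpha_l\|\alpha_l^0)\Big).\tag{4}$$

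The joint mass of $(x,z)$ is a function of $x$, times a function of $z$, times $\prod_j\ell_s(z_j)^{x_j}$. Given $\mathcal U_l$, the factors with $j<l$ depend only on $z$, and those with $j>l$ depend only on $x$. So there is a law $\psi=\mathrm{Bern}(v_l)$, depending on $\mathcal U_l$, such that $z_l$ has law $\psi$ if $x_l=0$ and law $\psi\ell_s/\nu_l$ if $x_l=1$. Here
$$\nu_l=E_\psi\ell_s=1+\frac{s\delta(v_l-\bar q)}{\bar q(1-\bar q)}.$$

Let $\bar\psi=(1-\alpha_l)\psi+\alpha_l\psi\ell_s/\nu_l$. Given $\mathcal U_l$, the first two terms in (4) contribute exactly $\alpha_l\log\nu_l+\mathrm{KL}(\bar\psi\|\psi)$. Moreover,
$$\mathrm{KL}(\bar\psi\|\psi)\le\chi^2(\bar\psi\|\psi)\lesssim s^2\delta^2\alpha_l^2.$$
Differentiation gives
$$sF'(s)=\sum_lE\big[x_l(1-1/\ell_s(z_l))\big]=\sum_lE\big[\alpha_l(1-1/\nu_l)\big].$$
Since $\log\nu_l-1+1/\nu_l\lesssim(\nu_l-1)^2$, there is a constant $c_1$ with
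$$F-sF'\le\sum_lE\Big[c_1s^2\delta^2\big(\alpha_l(v_l-\bar q)^2+\alpha_l^2\big)-\mathrm{kl}(\alpha_l\|\alpha_l^0)\Big].\tag{5}$$

Next, $b-F(s)$ is the expected relative entropy of the law of $z$ given $x$ from $\mu_{X,s}$. The chain rule in decreasing order, convexity and Pinsker's inequality give
$$b-F(s)\ge2\sum_lE\big(P(z_l=1\mid x_l,\mathcal U_l)-\bar q-s\delta x_l\big)^2\gtrsim\sum_lE(v_l-\bar q)^2.\tag{6}$$
For the last step, note that tilting by $\ell_s$ sends the mean $\bar q$ to $\bar q+s\delta$. As a map of means, it has derivative $\ell_s(0)\ell_s(1)/\nu_l^2\gtrsim1$.

Put $c_2=e^{2c_1+1}$, and split the terms of (5) into three kinds.

- If $\alpha_l^0>\tau$, the term is at most $2c_1s^2\delta^2\alpha_l$. These terms contribute at most $2c_1s^2\delta^2y$.
- If $\alpha_l^0\le\tau$ and $\alpha_l>c_2\tau$, then $\mathrm{kl}(\alpha_l\|\alpha_l^0)\ge\alpha_l(\log c_2-1)=2c_1\alpha_l$. The term is nonpositive, as $|s|\delta\le1$.
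- Otherwise $\alpha_l\le c_2\tau$. By (6), these terms contribute $O(s^2\delta^2[\tau(b-F)+\tau^2|N|])$. ∎

### 5.4 Marked Nodes

The following objects are functions of $\sigma$ and the transcript. They are not revealed to the protocol.

Let $t_i$ be the time at which $i$ writes its $B$-th bit, or $\infty$ if it never does. For a cluster $C$, a set $W\subseteq C$ and $i\in C\setminus W$, put
$$\Delta_{i,W}(t)=E_{\mu_{C\setminus W}}\Big[\prod_{j\in W}(\ell(z_j)-1)\,\Big|\,R_i(t)\Big],\qquad V_W(t)=\sum_{i\in C\setminus W}\Delta_{i,W}(t\wedge t_i)^2.$$
In Case II, for $C'=C(j')$, $j\notin C'$ and $i\in C'-j'$, put
$$u_i^{j,j'}=\frac{g_i(C'-j'+j)-g_i(C'-j')}{g_i(C')},\qquad V_{j,j'}(t)=\sum_{i\in C'-j'}(u_i^{j,j'})^2.$$

We define increasing sets $M_t$ of *marked* cluster members, with $M_0=\emptyset$. Let $Y_a(t)$ count the steps $t'\le t$ whose writer lies in $C_a\setminus M_{t'-1}$. The cluster $C_a$ is *calm* at time $t$ if
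$$|M_t\cap C_a|\le m\quad\text{and}\quad Y_a(t)\le mB/10.$$
To obtain $M_t$ from $M_{t-1}$, mark:

- **(M1)** every $j$ with $B_j(t)\ge B$;
- **(M2)** all nodes of every $W\subseteq C_a\setminus M_{t-1}$ with $1\le|W|\le k$ and $V_W(t)>1$, for each $a$;
- **(M3)** in Case II, every $j$ with $n^{-1}\sum_{j'\notin C(j)}V_{j,j'}(t)>1$;
- **(M4)** in Case II, every $j$ attached to $M_{t-1}\cap C_a$ for more than $r/10$ clusters $C_a$ that are calm at time $t-1$;
- **(M5)** then, repeatedly, any $j$ attached to the marked part of its own cluster.

We will show that a calm cluster $C$ satisfies the following inequalities at time $t$.

- **(I1)** $g_j(C)\le L$ for all $j\in C\setminus M_t$.
- **(I2)** $\prod_{i\in C\setminus U}g_i(C)/g_i(C\setminus U)\le L$ for all $U\subseteq C\setminus M_t$ with $|U|\le k$.
- **(I3)** In Case II, for each $j\in C\setminus M_t$, at least $n/2$ nodes $j'\notin C$ satisfy $\Omega(C(j')-j'+j)\ge L^{-5}\Omega(C(j'))$.

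Let $\zeta$ be the first time at which more than $r/10$ clusters are not calm, or some calm cluster violates (I1)–(I3). Let $\zeta_a$ be the earlier of $\zeta$ and the first time at which $C_a$ is not calm. These times may be infinite. They are positive, since every $g_i$ equals one at time zero.

Split the labels $[r]$ into *groups* of size $G$, leaving fewer than $G$ over. Let $\mathcal S$ consist of all singletons and all nonempty subsets of groups, so that $|\mathcal S|=O(n)$.

Let $Q_{a,d}$ be the model in which $C_a$ has size $K-d$ and the other clusters have size $K$, chosen uniformly. The same protocol is run in this model.

**Lemma 3 (Deletion).** Let $a\in S\in\mathcal S$, and let $\pi$ be a transcript of length $t$. For disjoint sets $X',U$ with $1\le|U|=d\le k$,
$$P\big(\Pi_t=\pi,\ C_S=X'\cup U,\ U\subseteq C_a\setminus M_t,\ t<\zeta_a\big)\le(L^8\rho)^d\,Q_{a,d}(\Pi_t=\pi,\ C_S=X').$$

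*Proof.* For $\sigma$ in this event, (I1) and (I2) give $\Omega(C_a)\le L^{d+1}\Omega(C_a\setminus U)$. In Case I, the claim follows from (3) and $\binom n{K-d}/\binom nK\le(2\rho)^d$.

In Case II, choose for each $j\in U$ a node $j'$ as in (I3), from distinct clusters outside $C_S$. There are at least $(n/4)^d$ choices, since $(G+k)K=o(n)$. Form $\sigma'$ by removing $U$ from $C_a$ and putting each $j$ in the place of its $j'$, which becomes isolated. By (3),
$$P_\sigma(\pi)\le L^{7d}P_{\sigma'}(\pi).$$
Each $\sigma'$ has $C_S=X'$ and arises in at most $d!$ ways, one for each matching of $U$ with its isolated nodes. The model $Q_{a,d}$ has $\binom Kd$ times as many configurations as the true model. The resulting factor is at most
$$L^{7d}(4/n)^d\,d!\binom Kd\le(L^8\rho)^d.\qquad∎$$

### 5.5 Few Nodes Are Marked

**Lemma 4.** Uniformly in $a$, w.h.p. $C_a$ is calm at time $\zeta\wedge T$.

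*Proof.* It suffices to prove calmness at time $t^*=\zeta_a\wedge T$. We count the nodes of $C_a$ newly marked by each rule up to $t^*$.

*Rule (M1).* The writer at step $t$ is determined by $\Pi_{t-1}$. Apply Lemma 3 at time $t-1$, with $S=\{a\}$ and $U$ consisting of that writer. Summing gives
$$EY_a(t^*)\le L^8\rho T=o(mB).$$
So w.h.p. $Y_a(t^*)\le mB/10$. Each node newly marked by (M1) has contributed $B$ to $Y_a$, so there are at most $m/10$ such nodes.

*Rule (M2).* Suppose that a set $W$ of size $d$ triggers this rule at time $t\le t^*$, and put $C'=C_a\setminus W$. Then $t$ is the first time at which $V_W>1$, and the writer at step $t$ lies in $C'$. Calmness at time $t-1$ gives
$$\sum_{i\in C'}\min\{B_i(t),B\}\le Y_a(t-1)+mB+1\le2mB.\tag{7}$$
These conditions depend only on $C'$, $W$ and the transcript.

Apply Lemma 3 at time $t-1$, and use (F1) for the last bit. The expected number of triggering sets of size $d$ is then at most $O((L^8\rho)^d)$ times the following quantity: the expected number, under $Q_{a,d}$, of $d$-sets $W$ outside its cluster $C'$ for which $V_W$ exceeds one while the sum in (7) is at most $2mB$.

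Let $t'\le T$ be the last time at which that sum is at most $2mB$. This is a stopping time, since the next writer is always known. Under $Q_{a,d}$, given the clusters, each $\Delta_{i,W}$ is a martingale, so $V_W$ is a nonnegative submartingale. Doob's inequality, (F4) and (F3) bound the quantity by
$$E_{Q_{a,d}}\sum_WV_W(t')\lesssim\delta^{2d}(\log n)^dB^{d-1}\cdot mB+n^{-3}.$$
By (2), the expected number of triggering sets is
$$O\big(m(L^8\rho\delta^2B\log n)^d+n^{-3}\big)=o(m).$$
So w.h.p. (M2) marks at most $m/10$ nodes.

*Rule (M3).* Given $\sigma$, each $u_i^{j,j'}$ is a martingale, being a difference of likelihood ratios. By (F1) and (F4),
$$\sum_j(u_i^{j,j'})^2\lesssim\delta^2(1+b_i)1_{B_i\ge1}.$$
Each $i$ occurs with fewer than $K$ nodes $j'$. By Doob's inequality and (F3), the expected number of nodes that ever satisfy (M3) is $O(\rho\delta^2(T\log n+1))$.

The rule is invariant under renaming clusters, so $C_a$ receives a share $1/r=\rho$ of this expectation. That share is $o(m)$ by (2). So w.h.p. (M3) marks at most $m/10$ nodes of $C_a$.

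*Rule (M4).* For each cluster, take its marked set at its last calm time. Each of these $r$ sets has at most $m/100$ attached nodes by Lemma 1. A node marked by (M4) is attached to more than $r/10$ of them. So there are at most $m/10$ such nodes.

*Rule (M5).* Suppose that the other rules mark $v\le0.4m$ nodes of $C_a$. If $v=0$, then (M5) marks nothing. Otherwise it marks fewer than $v$ nodes. Indeed, its first $v$ nodes together with the other $v$ would form a set of size $2v\le m$ with $v$ attached nodes, contradicting Lemma 1. ∎

### 5.6 Convexity at the True Clusters

At time $t$, define $\varphi_{j,S}(s)=s^{-1}\log g_j(C_S,s)$, extended continuously to $s=0$. Then $|\varphi_{j,S}|\lesssim n$, and
$$\varphi_{j,S}(0)=\sum_{l\in C_S}E_{\mu_\emptyset}[\ell(z_l)-1\mid R_j(t)]=\sum_{a\in S}\varphi_{j,\{a\}}(0).\tag{8}$$

For $S\in\mathcal S$ and $t\ge1$, call $(j,S,t)$ *admissible* if, for every $a\in S$, we have $t-1<\zeta_a$ and $j$ is not attached to $M_{t-1}\cap C_a$. Put $\tau=L^9\rho$ and $\omega=\tau\delta^2$. By (2), $\omega B=o(1)$.

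**Lemma 5.** W.h.p., for all admissible $(j,S,t)$ and all $s<s'$ in $\{-s_0,0,1,\theta\}$,
$$\varphi_{j,S}(s')\ge\varphi_{j,S}(s)-O\big(1+\omega b+\omega|\varphi_{j,S}(s)|\big),\qquad b=-\log\mu_\emptyset(R_j(t)).$$

*Proof.* Fix $j,S,t,s,s'$, a transcript $\pi$ of length $t$ with prefix $\pi^-$ of length $t-1$, and an integer $f=O(n)$. Write $\varphi=\varphi_{j,S}$. Let $\mathcal A$ be the set of $\sigma$ for which $(j,S,t)$ is admissible and
$$\lfloor\varphi(s)\rfloor=f,\qquad\varphi(s')<f-c_3\big(1+\omega b+\omega(|f|+1)\big),$$
where $c_3$ is a large constant.

Suppose that $\mathcal A$ is nonempty. Draw $\sigma$ conditionally on $\Pi_{t-1}=\pi^-$ and $\sigma\in\mathcal A$. Apply Lemma 2 to $X=C_S\cap N_j$ and $R=R_j(t)$.

*Step 1: $y\ge4G(h/\delta^2+k)$.* Otherwise $\delta^2y\lesssim1$. We also have
$$\delta^2\tau^2|N_j|\le2L^{18}n\rho^2\lambda=o(1).$$
Hence $\Phi(u)=F(u)/u=E\varphi(u)$ satisfies
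$$\Phi'(u)\ge-O\big(1+\omega b+\omega|\Phi(u)|\big)\quad\text{on }[-s_0,\theta].$$
Grönwall's inequality gives $\Phi(s')\ge\Phi(s)-c_3(1+\omega b+\omega|\Phi(s)|)$ for a suitable $c_3$. Since $\Phi(s)\in[f,f+1)$, this contradicts the definition of $\mathcal A$.

*Step 2: many unmarked members are predictable.* Let $Z$ count the predictable elements of $X$, and let $H$ count those of $N_j$. Then $EZ=y\ge\tau EH$ and $Z\le n$. It follows that
$$P(Z-\tau H/4\ge y/2)\ge y/(4n)\ge1/n.$$
By admissibility, $X$ contains at most $Gh/\delta^2$ nodes of $M_{t-1}$. On the event above, some $a\in S$ therefore has $v\ge Z/(2G)\ge k$ predictable elements in $C_a\setminus M_{t-1}$, and
$$H\le4Z/\tau\le H_0:=8Gv/\tau.$$
Fix $a$ and $v$ for which this happens with conditional probability at least $1/(Gn^2)$.

*Step 3: this forces $\mathcal A$ to be rare.* For each such $\sigma$, delete any $k$-set $U$ of these $v$ elements, and put $X'=C_S\setminus U$. Record the ranks of the elements of $U$ among the predictable elements of $N_j$.

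The set $X'$ and these ranks determine $U$. Indeed, scan $N_j$ in order. The prefix of $X$ already reconstructed determines whether the next element is predictable. The ranks then determine whether it lies in $U$, and $X'$ determines whether it otherwise lies in $X$.

So each $X'$ occurs with at most $(eH_0/k)^k$ sets $U$. Each $\sigma$ supplies at least $(v/k)^k$ sets $U$. Summing Lemma 3 over the pairs $(X',U)$ gives
$$P(\Pi_{t-1}=\pi^-,\ \sigma\in\mathcal A)\le Gn^2\Big(\frac{eH_0L^8\rho}{v}\Big)^kQ_{a,k}(\pi^-)\lesssim n^{-7}\sum_{a'\in S}Q_{a',k}(\pi^-),$$
because the fraction equals $8eG/L$ and $L^k\ge n^9$.

Sum over $\pi$, and then over the $O(n^5)$ choices of $(j,S,t,s,s',f)$. The total failure probability is $O(n^{-2})$. ∎

### 5.7 The Inequalities Persist

**Lemma 6.** W.h.p., at every time $1\le t\le\zeta\wedge T$ at which at most $r/10$ clusters are not calm, all calm clusters satisfy (I1)–(I3).

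*Proof.* Assume the conclusion of Lemma 5. By (F2) and (F3), we may also assume that, for all $j$, $t$, $S\in\mathcal S$ and $s\in\{-s_0,\theta\}$,
$$g_j(C_S,s)\le n^3g_j(C(j)),\qquad b_j(t)\le B_j(t)+3\log n.\tag{9}$$
Two more applications of (F2) appear below. Let $C=C_a$ be calm at time $t$.

*Proof of (I1).* Let $j\in C\setminus M_t$. By (M5), $(j,\{a\},t)$ is admissible. Suppose that $x:=\log g_j(C)>\eta\log n$.

By (M1) and (9), $b=b_j+x\le2B+x$. Lemma 5 with $(s,s')=(1,\theta)$ gives $\varphi_{j,\{a\}}(\theta)\ge x/2$. But (9) gives $\theta\varphi_{j,\{a\}}(\theta)\le x+3\log n$. These bounds contradict the choice of $\theta$.

*Proof of (I2).* For $U\subseteq C$ with $|U|\le k$, and $i\in C\setminus U$, put $\xi_i=1-g_i(C\setminus U)/g_i(C)$. Pointwise,
$$\mu_C\ge(1-2\delta)^k\mu_{C\setminus U}\ge\Big(1-\frac1{2\theta}\Big)\mu_{C\setminus U}.$$
Thus $\theta\mu_C-(\theta-1)\mu_{C\setminus U}$ is a probability law, and $(\theta-1)\xi_i\ge-1/2$. Give this law to the rows in $C\setminus U$. By (F2), w.h.p., for all clusters, all such $U$ and all times,
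$$\prod_{i\in C\setminus U}\big(1+(\theta-1)\xi_i\big)\le n^{k+2}.\tag{10}$$

Now let $U$ be unmarked. Expanding $1=\prod_{j\in U}[\ell(z_j)-(\ell(z_j)-1)]$ gives
$$g_i(C\setminus U)=\sum_{W\subseteq U}(-1)^{|W|}g_i(C\setminus W)\Delta_{i,W}(t).$$
So $|\xi_i|\lesssim\sum_{\emptyset\ne W\subseteq U}|\Delta_{i,W}(t)|$. By (M1) and (M2), the unmarked nodes $i$ contribute $O(1)$ to $\sum_i\xi_i^2$.

A marked node $i$ has $|\xi_i|\lesssim\delta$, and $\xi_i=0$ unless $N_i$ meets $U$. By (M5), at most $kh/\delta^2$ marked nodes have $\xi_i\ne0$. Therefore
$$\sum_i\xi_i^2\lesssim1.\tag{11}$$
Taking logarithms in (10) gives $\sum_i\xi_i\le(\eta/2)\log n+O(1)$. As $1-\xi_i\ge c_0^{-k}$, we conclude that
$$-\sum_i\log(1-\xi_i)\le\sum_i\xi_i+O(1)\le\log L.$$
This is (I2).

*Proof of (I3).* We are in Case II, so $r\ge n^\varepsilon$. Fix $j\in C\setminus M_t$. First discard:

- the nodes in $C$ or in leftover clusters, which number $o(n)$;
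- the nodes in clusters that are not calm, at most $n/10$;
- the marked nodes of calm clusters, at most $rm=o(n)$;
- the nodes in calm clusters $C_{a'}$ for which $j$ is attached to $M_{t-1}\cap C_{a'}$, at most $n/10$ by (M4);
- the nodes $j'$ with $V_{j,j'}(t)>20$, at most $n/20$ by (M3).

Next we discard clusters that fit the row of $j$ badly. Within one group, let $S$ consist of the remaining labels $a'$ with $g_j(C_{a'})<1/L$. If $S$ is nonempty, then $(j,S,t)$ and all $(j,\{a'\},t)$ with $a'\in S$ are admissible. By (I1) and (9), we have $b\le3B$.

Lemma 5 with $(s,s')=(0,1)$ gives $\varphi_{j,\{a'\}}(0)\le-(\eta/2)\log n$ for each $a'\in S$. On the other hand, (9) and (I1) give $\varphi_{j,S}(-s_0)\ge-8c_0\log n$. Lemma 5 with $(s,s')=(-s_0,0)$ then gives $\varphi_{j,S}(0)\ge-9c_0\log n$. By (8),
$$|S|\le18c_0/\eta\le0.09G.$$
Discarding these clusters in all groups loses at most $0.09n$ nodes.

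Finally, we discard nodes $j'$ for which the other rows fit the exchange badly. Partition the nodes of each group into $K$ *transversals*, determined by $\sigma$, each containing one node of each cluster. For a subset $J$ of a transversal that avoids $C(j)$, change the row laws as follows. For each $j'\in J$, with $C'=C(j')$, give every row in $C'-j'$ the law
$$\mu_{C'}-\frac{\mu_{C'-j'+j}-\mu_{C'-j'}}{4c_0}.$$
Its density with respect to $\mu_{C'}$ is at least $1/2$, since $|\ell(z_j)-1|/\ell(z_{j'})\le2c_0$. There are $O(n^2)$ pairs $(j,J)$. By (F2), w.h.p., for all of them and at all times,
$$\prod_{j'\in J}\prod_i\Big(1-\frac{u_i^{j,j'}}{4c_0}\Big)\le n^3.$$

Let $J$ consist of the remaining nodes $j'$ of a transversal with $\sum_iu_i^{j,j'}<-\log L$. They satisfy $V_{j,j'}\le20$, so taking logarithms gives $|J|\log L\le12c_0\log n+O(1)$. Hence $|J|\le0.065G$. Discarding these nodes loses at most $0.065n$ more.

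More than $n/2$ nodes $j'$ survive. For each, put $C'=C(j')$ and define $\xi_i$ as above with $U=\{j'\}\subseteq C'$. Then
$$\frac{\Omega(C'-j'+j)}{\Omega(C')}=\frac{g_j(C'-j')}{g_{j'}(C')}\prod_{i\in C'-j'}\big(1-\xi_i+u_i^{j,j'}\big).$$
The first factor is at least $L^{-2}/c_0$, by (F1), (I1) and the choice of $j'$. Each factor in the product is at least $c_0^{-2}$. We also have:

- $\sum_i\xi_i\le\log L$, by (I2);
- $\sum_iu_i^{j,j'}\ge-\log L$;
- $\sum_i\xi_i^2+V_{j,j'}\lesssim1$, by (11).

The logarithm of the ratio is therefore at least $-4\log L-O(1)\ge-5\log L$. ∎

### 5.8 Conclusion of the Proof

By Lemma 4 and Markov's inequality, w.h.p. $C_1$ is calm at time $\zeta\wedge T$ and at most $r/10$ clusters are not. By Lemma 6, no inequality is violated at that time. Thus w.h.p. $T<\zeta_1$.

Let $H$ be one of the output sets, and put $O=|(H\cap C_1)\setminus M_T|$. Sum Lemma 3 over the transcripts, the $k$-subsets $U$ of $H$ and the sets $X'$. This gives
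$$E\Big[\binom Ok1_{T<\zeta_1}\Big]\le\binom Kk(L^8\rho)^k.$$
For $v=\max\{k,\lceil L^9\rho K\rceil\}$, it follows that
$$P(O\ge v,\ T<\zeta_1)\le(e/L)^k=O(n^{-9}).$$
By a union bound, w.h.p. every output set meets $C_1$ in at most $m+v$ nodes. This is $o(K)$ by (2) and $K\ge\log n$. ∎

## 6 Proofs of Theorems 2 and 3

Under a random orientation, $Z_{ij}$ has mean $p-q$ within a cluster and mean zero otherwise. Its variance is $O(p)$, and $|Z_{ij}|\le2$.

Suppose that each $H_a$ has at least $c'(\log n)/\lambda$ nodes, of which at least $90\%$ lie in $C_a$. Suppose also that these sets are independent of the pairs being counted. Bernstein's inequality then shows that w.h.p. all nodes outside these sets classify themselves correctly. We stop a protocol if it exceeds its stated cost.

**Proof of Theorem 2.** Take $c$ large enough that the sampling probability is at most $1/4$. By Chernoff's bound, w.h.p. each cluster has between $v$ and $1.05v$ sampled nodes. The sample has $O(nv/K)$ nodes and $O(T^*\log^2n)$ edges. This gives the stated cost.

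For a fixed $v$-set, the edge density differs from its mean by more than $(p-q)/20$ with probability $e^{-\Omega(v^2\lambda)}$. For large $c'$, a union bound over at most $n^v$ sets rules this out. Hence every sampled $v$-subset of a cluster is dense. Conversely, at least $90\%$ of the pairs of a dense set lie within clusters, so at least $0.9v$ of its nodes lie in one cluster.

Two dense sets with the same majority cluster share at least $0.75v$ nodes. Two with different majority clusters share at most $0.2v$. The maximal family therefore contains exactly one set for each cluster.

The family is independent of the pairs touching unsampled nodes, so those nodes classify correctly. The resulting classes are the unsampled parts of the clusters. These are determined by $\sigma$ and the sample, and have size at least $K/2$. The sampled nodes therefore classify correctly too. ∎

**Proof of Theorem 3.** The hypotheses imply $K\gtrsim\sqrt n$, $K\lambda\ge n^\varepsilon$ and $np\gtrsim n^\varepsilon$. W.h.p.,
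$$|C_a\cap V_t|=K'\big(1+O(\sqrt{\log n/K})\big)\quad\text{for all }a,t.$$
Put
$$\bar y_a^t=\frac1{K'}\sum_{j\in C_a\cap V_t}y_j,\qquad Y_t=\max_{j\in V_t}\|y_j\|_\infty,\qquad\gamma=\sqrt{\frac{n\log n}{\lambda K^2}}\le n^{-\varepsilon/3}.$$
Give isolated nodes the label $0$, and set $\bar y_0^t=0$.

Each layer uses fresh pairs. By Bernstein's inequality, w.h.p., for all $t$, all $a$ and all $i\in V_t$ with label $a$,
$$\|y_i-\bar y_a^{t-1}\|_\infty\lesssim\gamma Y_{t-1}+n^{-3},$$
$$\|\bar y_a^t-\bar y_a^{t-1}\|_\infty\lesssim K^{-1/2}\big(\gamma Y_{t-1}+\sqrt{\log n}\,\|\bar y_a^{t-1}\|_\infty\big)+n^{-3}.$$
Initially $Y_0=1$, and w.h.p. $\|\bar y_a^0\|_\infty\lesssim\sqrt{\log n/K}$. Induction gives
$$Y_t\lesssim\gamma^t+\sqrt{\log n/K},\qquad\|\bar y_a^t-\bar y_a^0\|_\infty=o(K^{-1/2}).$$
Since $\gamma^J\le n^{-2/3}$, every $i\in V_J$ with label $a$ has $\|y_i-\bar y_a^0\|_\infty=o(K^{-1/2})$.

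For $a\ne a'$, the central limit theorem shows that each coordinate of $\bar y_a^0-\bar y_{a'}^0$ exceeds $K^{-1/2}$ in absolute value with probability at least $1/4$. The coordinates are independent given the layers. So w.h.p. all these vectors are more than $K^{-1/2}$ apart.

Step 3 therefore returns exactly the sets $C_a\cap V_J$. These are determined by $\sigma$ and the layers, so Step 4 succeeds w.h.p. Each node writes $O(\log^2n)$ bits. ∎
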